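\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mylem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks
\begin{document}

\title{Testing for Gross Errors via L$q$-Likelihood:\\ A Sharp Threshold in $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood ratio statistic for testing a normal sample against normal location mixtures diverges under the null hypothesis when the locations are unrestricted. This article studies the Lq-likelihood-ratio-type test (LqRT) in the same problem. We test a $k$-component location mixture on $\R^d$ against all location mixtures of a known kernel $f$. The kernel is smooth and positive, its derivatives are controlled by powers of $f$, and $\kappa=\sup\{t<1:\int f^{1-t}<\infty\}$ is positive. When the true mixture has exactly $k$ components, the test has a phase transition at $q^*=\max\{\kappa,(1+\kappa)/3\}$. For $0<q<q^*$, the statistic converges in distribution, with no bound on the locations or on the number of fitted components. It also detects compactly supported contamination of order $n^{-1/2}$, and the sharp exponent for the number of arbitrary outliers it ignores is $(1-q)/(2-q)$. For $q^*<q<1$, the statistic is not tight. We find its polynomial rate of growth, attained along subsequences in general and along the whole sequence for Student kernels. In particular, every $q\in(0,1)$ removes the divergence for the normal kernel.
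\end{abstract}

\section{INTRODUCTION}

The likelihood ratio test (LRT) is sensitive to observations of small likelihood. Qin and Priebe (2017) reduced this sensitivity by replacing the logarithm with the function $L_q$ of Ferrari and Yang (2010). Their Lq-likelihood-ratio-type test (LqRT) concerns the parameter $\theta$ of a gross error model $(1-\varepsilon)f(x;\theta)+\varepsilon g(x)$, in which the contamination is a nuisance. They showed that its null limit is a weighted sum of chi-square variables, and they suggested that the Lq-likelihood might also help to detect misspecification. This leads to a question: what happens when the LqRT is used to test whether the gross error model contains any contamination at all?

Specifically, suppose that a gross error is an arbitrary shift added to an observation, so that the data have density
\begin{align}\label{eq:gem}
(1-\varepsilon)f(x-\theta)+\varepsilon\int f(x-\mu)\,dG_1(\mu),
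\end{align}
with $\varepsilon$, $\theta$ and $G_1$ unknown. Testing for the absence of contamination means testing one component against all location mixtures. No bound on $\mu$ is natural here. For instance, the contaminated normal $(1-\varepsilon)N(\theta,1)+\varepsilon N(\theta,50)$ used by Qin and Priebe (2017) has the form \eqref{eq:gem} with a normal $G_1$.

For the LRT, the lack of a bound is a serious obstacle. Hartigan (1985) showed that the statistic for testing $\varphi(x)$ against $(1-\varepsilon)\varphi(x)+\varepsilon\varphi(x-\mu)$ diverges under the null hypothesis, where $\varphi$ is the standard normal density. The rate is $\log\log n$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). As a consequence, the power against contiguous alternatives tends to the level (Hall and Stewart, 2005; Aza\"is et al., 2006). Against all normal mixtures, the divergence is at least of order $\sqrt{\log n}$ (Jiang and Zhang, 2019).

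Limit laws against nonparametric mixtures have been obtained by bounding the locations (Aza\"is et al., 2009; Gu et al., 2018). The closest result to ours is due to Zhang and Volgushev (2025). For normal and Poisson mixtures on a bounded parameter set and a simple null, they proved that the LRT statistic converges if and only if the null mixing distribution has finite support. Zhang and Volgushev (2026) obtained the corresponding parametric rate of estimation. Other approaches penalize the mixing weights (Chen and Li, 2009) or compare two fitted densities in $L^2$ (Charnigo and Sun, 2004). Robust fitting of finite mixtures by related criteria was studied by Fujisawa and Eguchi (2006) and Qin and Priebe (2013).

We show that the LqRT needs no bound on the locations, provided that $q$ lies below an explicit threshold $q^*$ determined by the tails of $f$. Above the threshold, the statistic is not even tight. The results hold in every dimension, for a null mixture with any fixed number of unknown components, and for a class of known smooth kernels that contains the normal, logistic and Student densities. For the normal kernel $q^*=1$, so the divergence is confined to the endpoint at which the LqRT becomes the LRT. In this problem, lowering $q$ restores power at the rate $n^{-1/2}$, although in regular problems it costs efficiency.

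We use the following notation. The sample $x_1,\dots,x_n$ lies in $\R^d$, $D^j$ is a partial derivative with multi-index $j$, and $f_\mu=f(\cdot-\mu)$. The tuning parameter $q\in(0,1)$ is fixed, and $a=1-q$. The symbol $\|\cdot\|_r$ denotes the Lebesgue $L^r$ norm.

Section \ref{sec:prelim} describes the criterion and the kernels. Section \ref{sec:test} states the results on the null distribution, the local power and the effect of outliers. Section \ref{sec:ex} gives examples, and Section \ref{sec:q} draws consequences for the choice of $q$. Section \ref{sec:conc} concludes, and all proofs are in Section \ref{sec:app}.

\section{PRELIMINARY CONCEPTS}\label{sec:prelim}

\subsection{Lq-Likelihood of a Mixture}

Let $L_q(u)=(u^{1-q}-1)/(1-q)$. The bias-corrected Lq-likelihood of a function $h\ge0$ is
\begin{align*}
\ell_n(h)=\sum_{i=1}^n\big[L_q(h(x_i))-C(h,q)\big],\qquad C(h,q)=\frac{1}{2-q}\int h^{2-q}.
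\end{align*}
Maximizing $\ell_n$ amounts to minimizing the density power divergence of Basu et al.\ (1998).

\begin{mydef}
Put $f_\infty=0$. For a probability measure $G$ on $\R^d\cup\{\infty\}$, let $h_G=\int f_\mu\,dG(\mu)$. Let $\M$ be the set of all such $h_G$, and let $\M_k$ be the subset for which $G$ consists of at most $k$ atoms in $\R^d$.
\end{mydef}

{\it Remark:} Allowing mass at $\infty$ does not change $\sup_{\M}\ell_n$ when $f$ is bounded. Indeed, spread that mass uniformly over a large ball. This adds to $h$ a function $v\ge0$ with $\int v\le1$ and $\|v\|_\infty$ arbitrarily small. By Jensen's inequality, $C(h,q)$ increases by at most $\int v(h^a+v^a)\le2\|v\|_\infty^a$. Mass at $\infty$ thus represents diffuse contamination, as in the enlarged models of Kanamori and Fujisawa (2015).

\subsection{Kernels and Tail Index}

\begin{myassump}\label{as:f}
The kernel $f$ is a known, bounded, positive and infinitely differentiable probability density on $\R^d$. For every multi-index $j$ (including $j=0$), every $\eta\in(0,1)$ and every $R>0$, there is a constant $C$ such that
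\begin{align*}
\sup_{|y|\le R}|D^jf(x+y)|\le Cf(x)^{1-\eta}\quad\text{for all }x.
\end{align*}
In addition, $\int f^{1-t}<\infty$ for some $t\in(0,1)$.
\end{myassump}

\begin{mydef}
The tail index is $\kappa=\sup\{t\in(0,1):\int f^{1-t}<\infty\}$. The threshold and the growth exponent are
\begin{align*}
q^*=\max\Big\{\kappa,\frac{1+\kappa}{3}\Big\},\qquad
\gamma(q)=\min\Big\{q-\kappa,\ \frac{3q-1-\kappa}{1+q+\kappa}\Big\}.
\end{align*}
\end{mydef}

{\it Remark:} We have $\gamma(q)>0$ exactly when $q>q^*$. The minimum equals its first argument if $q\ge1-\kappa$, and its second if $q\le1-\kappa$.

\section{Lq-LIKELIHOOD-RATIO-TYPE TEST FOR MIXTURES}\label{sec:test}

\subsection{Test Statistic}

For a fixed $k\ge1$, we test $\M_k$ against $\M$ by rejecting for large values of
\begin{align*}
D_q({\bf x})=2\sup_{h\in\M}\ell_n(h)-2\sup_{h\in\M_k}\ell_n(h).
\end{align*}
The case $k=1$ is the test for contamination in \eqref{eq:gem}.

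\begin{myassump}\label{as:null}
The observations are i.i.d.\ with density $h_0=h_{G_0}$, where $G_0$ has exactly $k$ atoms $\theta_1,\dots,\theta_k\in\R^d$, with positive weights $\pi_1,\dots,\pi_k$.
\end{myassump}

The matrices ${\bf A}$ and ${\bf B}$ of the parametric theory (Heritier and Ronchetti, 1994; Qin and Priebe, 2017) are replaced by two kernels.

\begin{mydef}
Let $H$ be the Hilbert space with inner product $\langle u,v\rangle=\int uv\,h_0^{-q}$ and norm $\|\cdot\|$. Let $\cL\subset H$ be spanned by the functions $f_{\theta_j}-h_0$ and the first partial derivatives of the $f_{\theta_j}$. For $\mu\in\R^d\cup\{\infty\}$, let $s_\mu$ be the component of $f_\mu-h_0$ orthogonal to $\cL$. Define
\begin{align*}
A(\mu,\mu')=\mathrm{Cov}_{h_0}\big(s_\mu h_0^{-q},\,s_{\mu'}h_0^{-q}\big),\qquad B(\mu,\mu')=\langle s_\mu,s_{\mu'}\rangle.
\end{align*}
For a centered Gaussian process $Z$ with covariance $A$, define
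\begin{align}\label{eq:W}
W_q=\sup\Big\{2\sum_iw_iZ(\mu_i)-\sum_{i,l}w_iw_lB(\mu_i,\mu_l)\Big\},
\end{align}
where the supremum is over all finite families of $w_i\ge0$ and $\mu_i\in\mathbb{Q}^d\cup\{\infty\}$.
\end{mydef}

\begin{mythm}\label{th:limit}
Under Assumptions \ref{as:f} and \ref{as:null}, if $0<q<q^*$, then $W_q$ is finite almost surely and $D_q$ converges in distribution to $W_q$. Moreover,
\begin{align*}
\sup\{\|h-h_0\|_1:h\in\M,\ \ell_n(h)\ge\ell_n(h_0)\}=O_p(n^{-1/2}).
\end{align*}
\end{mythm}

{\it Remark:} The second assertion gives the parametric rate for the nonparametric maximizer of $\ell_n$, which uses neither $k$ nor a bound on the locations. The proof also shows that $\sup_{\M}\ell_n-\ell_n(h_0)=O_p(1)$. The statistic therefore remains tight for a simple null and for any smaller alternative, including Hartigan's.

The next theorem shows that the threshold cannot be raised.

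\begin{mythm}\label{th:div}
Let Assumptions \ref{as:f} and \ref{as:null} hold, and let $\eta>0$.
\begin{enumerate}
\item[(a)] If $q^*\le q<1$, then $D_q=O_p(n^{\gamma(q)+\eta})$.
\item[(b)] If $q^*<q<1$, then $P(D_q>n^{\gamma(q)-\eta})\to1$ along a subsequence of sample sizes. In particular, $D_q$ is not tight.
\item[(c)] If $q^*<q<1$ and $f(x)$ lies between two positive multiples of $(1+|x|)^{-d-\nu}$ for some $\nu>0$, then $\log D_q/\log n\to\gamma(q)$ in probability.
\end{enumerate}
\end{mythm}

{\it Remark:} The two terms of $q^*$ have the following informal explanation. The Lq-likelihood weights a degree of freedom located at $x$ by $h_0(x)^{1-q}$. The total weight $\int h_0^{1-q}$ is finite for $q<\kappa$ and infinite for $q>\kappa$. When $\kappa<1/2$, however, fitting all these degrees of freedom would take too much mass away from the center of the distribution. The statistic then stays tight beyond $\kappa$. It diverges once it pays to put a small component on each of the most isolated observations, and this happens at $3q=1+\kappa$.

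\subsection{Critical Values and Local Power}

For $k=1$, the statistic is translation invariant, so its null law is free of $\theta_1$ for every $n$. Critical values can be simulated from $f$. For $q<q^*$, they stay bounded by Theorem \ref{th:limit}.

\begin{mythm}\label{th:power}
Let Assumption \ref{as:f} hold, let $G_0$ be as in Assumption \ref{as:null}, and let $0<q<q^*$. Suppose that the observations are i.i.d.\ with density $(1-t/\sqrt n)h_0+(t/\sqrt n)h_{G_1}$, where $t\ge0$ and $G_1$ is a compactly supported probability measure on $\R^d$. Then $D_q$ converges in distribution to the variable $W_q(t)$ obtained from \eqref{eq:W} on replacing $Z(\mu)$ by
\begin{align*}
Z(\mu)+t\int B(\mu,\mu')\,dG_1(\mu').
\end{align*}
If $G_1$ is not concentrated on $\{\theta_1,\dots,\theta_k\}$, then $W_q(t)\to\infty$ almost surely as $t\to\infty$.
\end{mythm}

{\it Remark:} With bounded critical values, the lower limit of the power therefore tends to one as $t\to\infty$. For the LRT in Hartigan's model, the limiting power equals the level for every $t$. Other tests, such as the $C(\alpha)$ tests discussed by Gu et al.\ (2018), also have power at the rate $n^{-1/2}$. Theorem \ref{th:power} shows that this rate survives maximization over all mixing distributions.

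\subsection{Effect of Outliers}

A few wild observations should not be mistaken for an additional component. We now determine how many the test ignores.

\begin{mythm}\label{th:out}
Let Assumptions \ref{as:f} and \ref{as:null} hold, let $0<q<q^*$, and let $m=\lceil n^\beta\rceil$ with $0\le\beta<1/2$.
\begin{enumerate}
\item[(a)] If $\beta<(1-q)/(2-q)$, then $\sup_{\bf y}|D_q({\bf y})-D_q({\bf x})|\to0$ in probability, where ${\bf y}$ ranges over all samples that differ from ${\bf x}$ in at most $m$ observations.
\item[(b)] If $\beta>(1-q)/(2-q)$, there are nonrandom points $y_n$ such that replacing $x_1,\dots,x_m$ by $y_n$ makes $D_q$ tend to infinity in probability.
\end{enumerate}
\end{mythm}

\section{EXAMPLES}\label{sec:ex}

\subsection{Normal and Logistic Kernels}

For $|y|\le R$, the normal density satisfies $|D^j\varphi(x+y)|\le C(1+|x|)^{|j|}e^{R|x|}\varphi(x)$. The logistic density satisfies $|D^jf(x+y)|\le Cf(x)$. In both cases Assumption \ref{as:f} holds with $\kappa=q^*=1$, so Theorems \ref{th:limit}, \ref{th:power} and \ref{th:out} apply to every $q\in(0,1)$.

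For the normal kernel with $k=1$ and $\theta_1=0$, put
\begin{align*}
e_\mu=\exp\Big\{-\frac{(1-q)|\mu|^2}{2(2-q)}\Big\},\qquad r=\frac{\mu^T\mu'}{2-q}.
\end{align*}
Gaussian integration gives $\langle\varphi_\mu,\varphi_{\mu'}\rangle=e_\mu e_{\mu'}e^r\int\varphi^{2-q}$. Projecting out $\cL$ then yields
\begin{align*}
B(\mu,\mu')=\big[e_\mu e_{\mu'}(e^r-1-r)+(1-e_\mu)(1-e_{\mu'})\big]\int\varphi^{2-q}.
\end{align*}
At $\mu=\infty$, the first term is omitted and $e_\infty=0$. Since $B\ge0$, the variable $W_q(t)$ is nondecreasing in $t$ for every $G_1$ in Theorem \ref{th:power}.

\subsection{Student Kernels}

The $d$-variate Student density with $\nu$ degrees of freedom satisfies Assumption \ref{as:f} with $\kappa=\nu/(\nu+d)$. Hence
\begin{align*}
q^*=\frac{\nu}{\nu+d}\quad\text{if }\nu\ge d,\qquad\qquad q^*=\frac{2\nu+d}{3(\nu+d)}\quad\text{if }\nu\le d.
\end{align*}
For the Cauchy kernel on the line, $D_q$ converges in distribution when $q<1/2$ and equals $n^{q-1/2+o_p(1)}$ when $q>1/2$. For the bivariate Cauchy kernel, $\kappa=1/3$ but $q^*=4/9$.

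\section{SELECTION OF $q$}\label{sec:q}

The threshold depends only on the kernel, so a suitable $q$ can be fixed before the data are seen. Since $q^*>1/3$, any $q\le1/3$ gives a tight statistic for every kernel satisfying Assumption \ref{as:f}. Qin and Priebe (2017) confined their search to $q\ge1/2$. In the present problem, that range contains values with a tight statistic when $\kappa>1/2$, and none when $\kappa<1/2$.

Below the threshold, Theorem \ref{th:out} gives $q$ a direct meaning. With a normal kernel, for example, the outlier exponent is $1/3$ at $q=1/2$ and $1/11$ at $q=0.9$.

\section{CONCLUSION}\label{sec:conc}

We have used the LqRT to test a finite location mixture against all location mixtures of a known smooth kernel. Below $q^*$, it has a proper null limit and power at the parametric rate, without the bounded parameter set required by the LRT. Above $q^*$, it diverges polynomially, at least along subsequences.

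Several cases remain open. At $q=q^*<1$, we prove only that $D_q=O_p(n^\eta)$ for every $\eta>0$. Our results also do not cover an unknown scale, a null mixture with fewer than $k$ components, or a value of $q$ chosen from the data.

\section{APPENDIX}\label{sec:app}

Throughout, $\eta>0$ is arbitrarily small, and we rename fixed multiples of $\eta$ as $\eta$ in bounds that hold for all small $\eta$. Positive constants $c,C$ may depend on $f,G_0,q,\eta$ and on the order of a derivative or moment. They do not depend on $h$, $n$, $x$ or the cube $Q$ introduced below. Let $P$ be the law with density $h_0$, and let $\Gn=\sqrt n(P_n-P)$ be the empirical process.

\subsection{Preliminary Estimates}

For $h=h_G\in\M$, write
\begin{align*}
u=h-h_0,\qquad h_t=h_0+tu,\qquad \bar h=\max(h,h_0),\qquad g=g_h=L_q(h)-L_q(h_0).
\end{align*}
Direct calculation gives
\begin{align}\label{eq:Lambda}
\Lambda_n(h):=\ell_n(h)-\ell_n(h_0)=\sqrt n\,\Gn(g)-n\Delta(h),\qquad\Delta(h)=\int\rho,
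\end{align}
where
\begin{align}\label{eq:grho}
g=u\int_0^1h_t^{-q}\,dt,\qquad\rho=u^2\int_0^1t\,h_t^{-q}\,dt.
\end{align}
Because $\min(t,1-t)\bar h\le h_t\le\bar h$, we have
\begin{align}\label{eq:rho}
\tfrac12u^2\bar h^{-q}\le\rho\le Cu^2\bar h^{-q}.
\end{align}
Put $\delta=\Delta(h)^{1/2}$ and $z=\sqrt n\,\delta$. Since $f$ is bounded, $\delta\le C$ and $\|u\|_2\le C\delta$.

Assumption \ref{as:f} and Jensen's inequality give, for each fixed $R$ and uniformly in $h\in\M$,
\begin{align}\label{eq:temp}
\sup_{|y|\le R}|D^jh(x+y)|\le Ch(x)^{1-\eta},\qquad\sup_{|\mu|\le R}|D^jf_\mu(x)|\le Ch_0(x)^{1-\eta}.
\end{align}
The second bound uses $\pi_1f_{\theta_1}\le h_0$.

Partition $\R^d$ into half-open unit lattice cubes $Q$. Let $p_Q=P(Q)$ and $\Delta_Q=\int_Q\rho$. By \eqref{eq:temp}, $cp_Q^{1+\eta}\le h_0\le Cp_Q^{1-\eta}$ on $Q$. Hence $\sum_Qp_Q^{1-t}$ is finite for $t<\kappa$ and infinite for $\kappa<t<1$. In particular,
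\begin{align}\label{eq:F}
F(p):=\sum_{p_Q<p}p_Q\le Cp^{\kappa-\eta}.
\end{align}

The first lemma uses a nonnegative function that vanishes on the support of $G_0$. This device is familiar from the recovery of positive measures (de Castro and Gamboa, 2012), and a polynomial version is used by Zhang and Volgushev (2025). We use a bounded, band-limited version, which needs no bound on the support of $G$.

\begin{mylem}\label{lem:cert}
Let $\chi$ be a measurable function on $\R^d\cup\{\infty\}$ with $|\chi|\le K$. Suppose that on the unit ball around each $\theta_j$, it is $C^2$ with first and second derivatives bounded by $K$. Then
\begin{align*}
\Big|\int\chi\,d(G-G_0)\Big|\le CK\|h_G-h_0\|_2.
\end{align*}
\end{mylem}

\begin{proof}
The Fourier transform of $f$ has modulus at least $1/2$ on a ball of some radius $r_0$ around the origin. Call a Schwartz function $\psi$ admissible if its Fourier transform is supported in this ball, and put $\psi(\infty)=0$. Division of Fourier transforms gives $\psi(\mu)=\int\tilde\psi f_\mu$ with $\|\tilde\psi\|_2\le2\|\psi\|_2$. Thus
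\begin{align}\label{eq:adm}
\Big|\int\psi\,d(G-G_0)\Big|\le2\|\psi\|_2\|u\|_2.
\end{align}
Let $\psi_0$ be the characteristic function of a smooth symmetric density supported in a ball around the origin. Take the radius to be at most $r_0/k$, and so small that $\psi_0(\theta_j)>0$ for all $j$. Then $1-\psi_0(\mu)\ge c\min(|\mu|^2,1)$. Define
\begin{align*}
\Pi(\mu)=\prod_{j=1}^k\{1-\psi_0(\mu-\theta_j)\}\ \ge\ c\min\{1,\min_j|\mu-\theta_j|^2\}.
\end{align*}
The function $1-\Pi$ is admissible, $\Pi(\theta_j)=0$, and $G-G_0$ has total mass zero. So \eqref{eq:adm} gives $\int\Pi\,dG\le C\|u\|_2$.

By Hermite interpolation, there is a polynomial $v$, of fixed degree and with coefficients bounded by $CK$, such that $v\psi_0$ and $\chi$ have the same value and gradient at each $\theta_j$. The function $v\psi_0$ is admissible, and $|\chi-v\psi_0|\le CK\Pi$. Apply \eqref{eq:adm} to $v\psi_0$, and apply the bound on $\int\Pi\,dG$ to the remainder.
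\end{proof}

Let $\|\cdot\|_Q$ be the $L^2$ Sobolev norm of order $\lfloor d/2\rfloor+1$ on $Q$. By the Sobolev embedding, $\sup_Q|v|\le C\|v\|_Q$.

\begin{mylem}\label{lem:smooth}
Uniformly in $h\in\M$,
\begin{gather}
\sum_Q\sup_Q|u|\le C\delta,\label{eq:L1}\\
\sum_Qp_Q^{q+\eta}\|g\|_Q^2\le C\delta^2,\qquad\sum_Qp_Q^{q+\eta}\|g\|_Q\le C\delta,\label{eq:sob}\\
\sup_Q|g|\le C\big(p_Q+\Delta_Q^{1/(1+a)}\big)^{a(1-\eta)}.\label{eq:loc}
\end{gather}
\end{mylem}

\begin{proof}
Fix $R_0>1+\max_j|\theta_j|$. Write $u=u_1+u_2$, where
\begin{align*}
u_1=\int_{|\mu|\le R_0}f_\mu\,d(G-G_0),\qquad u_2=\int_{|\mu|>R_0}f_\mu\,dG\ge0.
\end{align*}
Let $\omega=G(|\mu|>R_0)$, including the mass at $\infty$. Lemma \ref{lem:cert} and \eqref{eq:temp} give $\omega\le C\delta$ and $|D^ju_1|\le C\delta h_0^{1-\eta}$. Also, $\sum_Q\sup_Qf_\mu\le C\int f^{1-\eta}<\infty$ uniformly in $\mu$. These facts prove \eqref{eq:L1}.

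If $\omega>0$, then $u_2/\omega\in\M$. Therefore \eqref{eq:temp} gives
\begin{align*}
|D^ju_2|\le C\omega^\eta u_2^{1-\eta}\le Ch_0^{-\eta}(\delta h_0)^\eta u_2^{1-\eta}\le Ch_0^{-\eta}(\delta h_0+u_2).
\end{align*}
Since $u_2\le|u|+|u_1|$, we obtain $|D^ju|\le Ch_0^{-\eta}(|u|+\delta h_0)$. Next, $h_t\in\M$, so the chain rule and \eqref{eq:temp} give $|D^j(h_t^{-q})|\le Ch_t^{-q-\eta}$. For $q+\eta<1$, the integral of the last bound over $t$ is at most $C\bar h^{-q-\eta}$. Leibniz's rule in \eqref{eq:grho} now yields
\begin{align*}
|D^jg|\le Ch_0^{-\eta}(|u|+\delta h_0)\,\bar h^{-q}.
\end{align*}
By \eqref{eq:rho}, $|D^jg|^2\le Ch_0^{-q-\eta}(\rho+\delta^2h_0^{2-q})$, which proves the first bound in \eqref{eq:sob}. We also have $\|g\|_Q\le Cp_Q^{-q-\eta}(\sup_Q|u|+\delta p_Q)$, so the second follows from \eqref{eq:L1}.

Finally, if $\inf_Qh\ge2\sup_Qh_0$, then $\rho\ge h^{1+a}/8$ on $Q$. In all cases, therefore,
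\begin{align*}
\inf_Qh\le2\sup_Qh_0+(8\Delta_Q)^{1/(1+a)}.
\end{align*}
Combine this with $\sup_Qh\le C(\inf_Qh)^{1-\eta}$ and $|g|\le\bar h^a/a$ to get \eqref{eq:loc}.
\end{proof}

We now bound the empirical process cube by cube, in the manner of van der Vaart (1996). Let $\xi_Q$ be the norm of the functional $v\mapsto\Gn(v1_Q)$ with respect to $\|\cdot\|_Q$. This functional is a centered and normalized sum of i.i.d.\ Hilbert space variables with norms at most $C1_Q(x_i)$.

For independent centered Hilbert space variables and $r\ge2$, Rosenthal's inequality states that
\begin{align*}
\E\Big\|\sum_iX_i\Big\|^r\le C_r\Big\{\Big(\sum_i\E\|X_i\|^2\Big)^{r/2}+\sum_i\E\|X_i\|^r\Big\}
\end{align*}
(Pinelis, 1994). Hence
\begin{align}\label{eq:ros}
\E\xi_Q^2\le Cp_Q,\qquad\E\xi_Q^r\le C(p_Q^{r/2}+n^{1-r/2}p_Q).
\end{align}
Let $Y_Q=nP_n(Q)+np_Q$. Then $\sqrt n|\Gn(g1_Q)|\le Y_Q\sup_Q|g|$. Moreover, $\E Y_Q^r\le Cnp_Q$ whenever $np_Q\le1$ and $r\ge1$.

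For a family $\cQ$ of cubes, put $E_h(\cQ)=\sqrt n\sum_{Q\in\cQ}|\Gn(g1_Q)|$. The Cauchy--Schwarz inequality and \eqref{eq:sob} give our first bound:
\begin{align}\label{eq:first}
E_h(\cQ)\le Cz\Big(\sum_{Q\in\cQ}\xi_Q^2p_Q^{-q-\eta}\Big)^{1/2}.
\end{align}

For the second bound, suppose that $q\le1-\kappa$. Put
\begin{align*}
b=\frac2{1+q+\kappa}\in[1,2),\qquad p=n^{-b},\qquad\gamma_2=2bq-1=\frac{3q-1-\kappa}{1+q+\kappa}.
\end{align*}
On cubes with $p_Q\ge p$, use the second part of \eqref{eq:sob}. On the remaining cubes, use $|g|\le|u|^a/a$, H\"older's inequality and \eqref{eq:L1}. This gives
\begin{align}\label{eq:second}
E_h(\cQ)\le C\{zU(\cQ)+z^aV\},
\end{align}
where
\begin{align*}
U(\cQ)=\max_{Q\in\cQ,\ p_Q\ge p}\xi_Qp_Q^{-q-\eta},\qquad V=n^{-a/2}\Big(\sum_{p_Q<p}Y_Q^{1/q}\Big)^q.
\end{align*}
The sum in $V$ has mean at most $CnF(p)$, and $q(1-b\kappa)-a/2=(1+q)\gamma_2/2$. So \eqref{eq:F} and \eqref{eq:ros} imply
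\begin{gather}
V=O_p\big(n^{(1+q)\gamma_2/2+2\eta}\big),\label{eq:V}\\
\E U(\cQ)^r\le C\sum_{Q\in\cQ,\ p_Q\ge p}p_Q^{r(1/2-q-\eta)}+Cn^{1+r(\gamma_2/2+2\eta)}.\label{eq:U}
\end{gather}

\begin{mylem}\label{lem:tail}
Let $q<q^*$, and let $\cQ_R$ be the family of cubes not contained in $[-R,R]^d$. There are random variables $T_{n,R}$ such that $E_h(\cQ_R)\le T_{n,R}(1+z)$ for all $h\in\M$. They satisfy $T_{n,0}=O_p(1)$ and
\begin{align*}
\lim_{R\to\infty}\limsup_nP(T_{n,R}>\epsilon)=0\quad\text{for every }\epsilon>0.
\end{align*}
\end{mylem}

\begin{proof}
If $q<\kappa$, use \eqref{eq:first}. The sum there has mean at most $C\sum_{\cQ_R}p_Q^{1-q-\eta}$, which is the tail of a convergent series.

Otherwise $\kappa\le q<(1+\kappa)/3$. Then $q<1/2<1-\kappa$ and $\gamma_2<0$. Use \eqref{eq:second} with $\eta$ small and $r$ large. By \eqref{eq:V} and \eqref{eq:U}, $V=o_p(1)$ and $\E U(\cQ_R)^r\le C\sum_{\cQ_R}p_Q+o(1)$.
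\end{proof}

It remains to treat the fit under the null. Write $Z_n(v)=\Gn(vh_0^{-q})$.

\begin{mylem}\label{lem:null}
For every $q\in(0,1)$,
\begin{align*}
2\sup_{\M_k}\Lambda_n=\sup_{v\in\cL}\{2Z_n(v)-\|v\|^2\}+o_p(1)=O_p(1).
\end{align*}
The bound $\sup_{\M_k}\Lambda_n=O_p(1)$ remains true if $o(\sqrt n)$ observations are replaced arbitrarily.
\end{mylem}

\begin{proof}
By \eqref{eq:temp}, the functions $g_h$ are uniformly bounded and uniformly Lipschitz. They therefore satisfy a uniform law of large numbers, and $\Lambda_n(h)\ge0$ forces $\delta=o_p(1)$. Apply Lemma \ref{lem:cert} to smooth bump functions at the $\theta_j$. It shows that a member of $\M_k$ with small $\delta$ has exactly one atom near each $\theta_j$, with weight near $\pi_j$.

We may thus parametrize by a vector $\vartheta$ of $k$ locations and $k-1$ weights, close to its true value $\vartheta_0$. The same lemma, applied also to the bump functions multiplied by coordinates, gives $\|h_\vartheta-h_0\|_2\ge c|\vartheta-\vartheta_0|$. Hence the derivative $\dot h$ at $\vartheta_0$ is injective, and its range is $\cL$.

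The $\vartheta$-derivatives of $L_q(h_\vartheta)$ up to order three are bounded uniformly in $x$, again by \eqref{eq:temp}. Put $v=\sqrt n\,\dot h(\vartheta-\vartheta_0)$. Taylor's formula, and dominated convergence in \eqref{eq:grho}, give
\begin{align*}
\Lambda_n(h_\vartheta)=Z_n(v)-\tfrac12\|v\|^2+o_p(1+\|v\|^2)
\end{align*}
uniformly on shrinking neighborhoods of $\vartheta_0$. This proves the expansion.

Replacing $m=o(\sqrt n)$ observations changes $\Lambda_n$ by at most $2m\|g\|_\infty$. This is $o(n)$ everywhere, so the localization is unaffected. Near $\vartheta_0$, it is $o(1)\|v\|$. The last assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}

By \eqref{eq:Lambda} and Lemma \ref{lem:tail},
\begin{align}\label{eq:basic}
\Lambda_n(h)\le T_{n,0}(1+z)-z^2.
\end{align}
Thus $\sup_\M\Lambda_n=O_p(1)$, and $z=O_p(1)$ uniformly over $\{h:\Lambda_n(h)\ge0\}$. Together with \eqref{eq:L1}, this proves the $L^1$ rate.

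Let $\cC$ be the cone of finite sums $\sum_iw_i(f_{\mu_i}-h_0)$, with $w_i\ge0$ and $\mu_i\in\R^d\cup\{\infty\}$. Let $\bar\cC$ be its closure in $H$, and let $\cC_0\subset\cC$ be countable and dense. For fixed $v\in\cC$ and large $n$, the function $h_0+v/\sqrt n$ belongs to $\M$, and $vh_0^{-q}$ is bounded. Dominated convergence in \eqref{eq:grho} gives
\begin{align}\label{eq:fixed}
n\Delta(h_0+v/\sqrt n)\to\tfrac12\|v\|^2,\qquad2\Lambda_n(h_0+v/\sqrt n)=2Z_n(v)-\|v\|^2+o_p(1).
\end{align}
Lemma \ref{lem:cert} with $\chi(\mu)=D^jf_\mu(x)$ shows that $\|D^jv\|_\infty\le C\|v\|$ on $\cC$. By the Arzel\`a--Ascoli theorem, a sequence in $\cC$ that converges in $H$ therefore converges locally uniformly with all derivatives.

{\it Step 1: limit points.} Suppose that $h^{(n)}=h_{G^{(n)}}\in\M$ and $n\Delta(h^{(n)})\le K$. We claim that, along a subsequence, $u_n=\sqrt n(h^{(n)}-h_0)$ converges locally uniformly with all derivatives to some $u_\infty\in\bar\cC$, and that
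\begin{align*}
\tfrac12\|u_\infty\|^2\le\liminf n\Delta(h^{(n)}).
\end{align*}
The convergence follows from Lemma \ref{lem:cert} and the Arzel\`a--Ascoli theorem. The inequality follows from Fatou's lemma in \eqref{eq:grho}.

To see that $u_\infty\in\bar\cC$, write
\begin{align*}
u_n=v_n+\int f_\mu\,d\nu_n-\omega_nh_0,\qquad v_n=\sqrt n\int_{|\mu|\le R_0}(f_\mu-h_0)\,dG^{(n)}.
\end{align*}
Here $\nu_n$ is the restriction of $\sqrt nG^{(n)}$ to $R_0<|\mu|<\infty$, and $\omega_n=\sqrt nG^{(n)}(|\mu|>R_0)$ includes the mass at $\infty$. We have $v_n\in\bar\cC$. By Lemma \ref{lem:cert}, $\omega_n\le C\sqrt K$ and $|v_n|\le C\sqrt Kh_0^{1-\eta}$.

Pass to a subsequence along which $\nu_n\to\nu_\infty$ vaguely and $\omega_n\to\omega\ge\nu_\infty(\R^d)$. The kernel is Lipschitz and integrable, so it vanishes at infinity. Hence $\int f_\mu\,d\nu_n$ converges pointwise, and so does $v_n$. By domination, $v_n$ converges in $H$ to some $v_\infty\in\bar\cC$, and
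\begin{align*}
u_\infty=v_\infty+\int f_\mu\,d\nu_\infty-\omega h_0.
\end{align*}
The nonnegative integral on the right must then lie in $H$. It is consequently the limit in $H$ of its truncations to $|\mu|\le R$. Each truncation minus $\omega h_0$ lies in $\bar\cC$, because $-h_0=f_\infty-h_0\in\cC$. This proves the claim.

{\it Step 2: finite approximation.} Fix $K$, $R$ and $\epsilon>0$. Call $v\in\cC_0$ a companion of $h$ if $h'=h_0+v/\sqrt n$ belongs to $\M$ and
\begin{align*}
n\Delta(h')\le n\Delta(h)+\epsilon,\qquad\sqrt n\|g_h-g_{h'}\|_Q\le\epsilon\quad\text{for all }Q\notin\cQ_R.
\end{align*}
We claim that some finite subset of $\cC_0$ contains a companion of every $h$ with $n\Delta(h)\le K$, for all large $n$.

Otherwise, there are sample sizes $n_l\to\infty$ and corresponding mixtures $h$, the $l$th of which has no companion among the first $l$ elements of $\cC_0$. Take a limit $u_\infty$ as in Step 1. By \eqref{eq:grho}, $\sqrt n\,g_h\to u_\infty h_0^{-q}$ locally uniformly with all derivatives. In view of \eqref{eq:fixed}, any fixed $v\in\cC_0$ close enough to $u_\infty$ is eventually a companion. This is a contradiction.

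For a companion, \eqref{eq:Lambda} and Lemma \ref{lem:tail} give
\begin{align*}
\Lambda_n(h)-\Lambda_n(h')\le\epsilon+\epsilon\sum_{Q\notin\cQ_R}\xi_Q+2T_{n,R}\big(1+\sqrt{K+\epsilon}\big).
\end{align*}
Choose $K$ large, then $R$ large, and then $\epsilon$ small. Together with \eqref{eq:fixed}, this shows that for finite sets $\cC_l$ increasing to $\cC_0$ and every $\epsilon>0$,
\begin{align}\label{eq:approx}
\lim_{l\to\infty}\limsup_nP\Big(\Big|2\sup_\M\Lambda_n-\max_{v\in\cC_l}\{2Z_n(v)-\|v\|^2\}\Big|>\epsilon\Big)=0.
\end{align}

{\it Step 3: the limit.} Let $Z_\infty$ be the centered linear Gaussian process on $H$ with the same covariance as $Z_n$. By \eqref{eq:approx}, Lemma \ref{lem:null} and the central limit theorem, $D_q$ converges in distribution to
\begin{align*}
\sup_{v\in\cC_0}\{2Z_\infty(v)-\|v\|^2\}-\sup_{v\in\cL}\{2Z_\infty(v)-\|v\|^2\}.
\end{align*}
The first supremum is finite because $\sup_\M\Lambda_n$ is tight. Since $\mathrm{Var}\,Z_\infty(v)\le C\|v\|^2$, it is almost surely unchanged if $\cC_0$ is replaced by any countable dense subset of $\bar\cC$.

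The identity $\sum_j\pi_j(f_{\theta_j}-h_0)=0$ shows that $\pm(f_{\theta_j}-h_0)\in\cC$. Taking difference quotients gives $\cL\subset\bar\cC$. Thus $\bar\cC$ is the orthogonal sum of $\cL$ and the closed convex cone generated by the $s_\mu$. The first supremum splits accordingly, and the difference equals $W_q$ with $Z(\mu)=Z_\infty(s_\mu)$. \qed

\subsection{Proof of Theorem \ref{th:div}}

By Lemma \ref{lem:null}, it suffices to bound $\sup_\M\Lambda_n$.

{\it Upper bound for $q\le1-\kappa$.} Here $\gamma(q)=\gamma_2\ge0$. Since $2-a=1+q$, maximizing over $z$ in \eqref{eq:Lambda} and \eqref{eq:second} gives
\begin{align*}
\sup_\M\Lambda_n\le C\{U^2+V^{2/(1+q)}\},
\end{align*}
where $U$ is taken over all cubes. The sum in \eqref{eq:U} has at most $n^2$ terms. Each is at most $n^{r(\gamma_2/2+2\eta)}$, because $b(q-1/2)\le\gamma_2/2$. Taking $r$ large and using \eqref{eq:V} proves (a) in this case.

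{\it Upper bound for $q>1-\kappa$.} Here $\gamma(q)=q-\kappa\ge0$. Apply \eqref{eq:first} to the cubes with $p_Q\ge1/n$. The sum in that bound has mean at most
\begin{align*}
C\sum_{p_Q\ge1/n}p_Q^{1-q-\eta}\le Cn^{q-\kappa+2\eta}.
\end{align*}
For $p_Q<1/n$, inequality \eqref{eq:loc} and Young's inequality give
\begin{align*}
Y_Q\sup_Q|g|\le Cn^\eta Y_Q\big(n^{-a}+\Delta_Q^{a/(1+a)}\big)\le\tfrac12n\Delta_Q+Cn^{2\eta-a}(Y_Q+Y_Q^{1+a}).
\end{align*}
By \eqref{eq:F}, the sum of $Y_Q+Y_Q^{1+a}$ over these cubes has mean at most $Cn^{1-\kappa+\eta}$. Thus, uniformly in $h$,
\begin{align*}
\Lambda_n(h)\le z\,O_p(n^{(q-\kappa)/2+\eta})+O_p(n^{q-\kappa+3\eta})-\tfrac12z^2.
\end{align*}
This completes the proof of (a).

{\it Lower bound.} Let $q>q^*$, and put $b_0=\max\{1,2/(1+q+\kappa)\}$. Then $\gamma(q)=1-b_0(\kappa+a)$. We now take $b$ slightly larger than $b_0$. Next choose $\zeta>0$ small relative to $b-b_0$, and finally choose $\eta$ small relative to $a\zeta$.

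There are arbitrarily small $p$ with $F(p)\ge p^{\kappa+\eta}$. Otherwise, a dyadic decomposition would give $\sum_Qp_Q^{1-t}<\infty$ for some $t\in(\kappa,1)$. Let $p\to0$ through such values, and set $n=\lceil p^{-1/b}\rceil$. Under the hypothesis of (c), $\kappa=\nu/(\nu+d)$ and $F(p)\ge cp^\kappa$ for all small $p$. In that case we may take $p=n^{-b}$ for every large $n$.

Let $\Omega$ be the union of the cubes with $p_Q<p$, and let $N$ be the number of observations in $\Omega$. Its mean $\lambda=nF(p)$ satisfies
\begin{align*}
np^{\kappa+\eta}\le\lambda\le Cnp^{\kappa-\eta}.
\end{align*}
Since $\gamma(q)>0$, we have $\lambda\to\infty$, and so $N/\lambda\to1$ in probability. Put $\tau=p^{1-\zeta}$. Our choices ensure that $n\tau\to0$. Define
\begin{align*}
v=\sum_{x_i\in\Omega}f_{x_i},\qquad h_-=(1-N\tau)h_0,\qquad h=h_-+\tau v\in\M.
\end{align*}
At an observation in $\Omega$, we have $h\ge\tau f(0)$ and $h_-\le Cp^{1-\eta}=o(\tau)$. At all other observations, $h\ge h_-$. Therefore
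\begin{align}\label{eq:gain}
\ell_n(h)-\ell_n(h_-)\ge cN\tau^a-n\tau\int vh_0^a-n\tau^{1+a}\int v^{1+a}.
\end{align}

We show that the last two terms are $o_p(\lambda\tau^a)$. The function $\bar v=\E v=nf*(h_01_\Omega)$ satisfies $\int\bar v=\lambda$ and $\bar v\le Cnp^{1-\eta}\le C$. It follows that
\begin{align*}
\E\int v^{1+a}\le\E\int(v+v^2)\le\lambda+\lambda\int f^2+\int\bar v^2\le C\lambda.
\end{align*}
Next, split the integral according to whether $h_0\le p$, and use $a<1-\kappa$:
\begin{align*}
\E\int vh_0^a\le\lambda p^a+Cnp^{1-\eta}\,p^{a-1+\kappa-\eta}\int h_0^{1-\kappa+\eta}\le C\lambda p^{a-3\eta}\le C\lambda\tau^a.
\end{align*}
Since $n\tau\to0$, both terms are negligible, as claimed.

For $0\le t\le1/2$, equation \eqref{eq:Lambda} gives
\begin{align}\label{eq:shrink}
\Lambda_n((1-t)h_0)\ge-C\{nt^2+\Gn(h_0^a)^2\}.
\end{align}
With probability tending to one, \eqref{eq:gain} and \eqref{eq:shrink} thus yield
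\begin{align*}
\Lambda_n(h)\ge c\lambda\tau^a-Cn\lambda^2\tau^2-O_p(1).
\end{align*}
The ratio of the second term to the first has order
\begin{align*}
n\lambda\tau^{1+q}\le Cn^{2-b(1+q+\kappa)+O(\zeta)},
\end{align*}
which tends to zero because $b>b_0$. Finally, $\lambda\tau^a\ge cn^{1-b(\kappa+a)-b\eta}$, and this exponent is arbitrarily close to $\gamma(q)$. This proves (b). Together with (a), it also proves (c). \qed

\subsection{Proof of Theorem \ref{th:power}}

Let $v_1=h_{G_1}-h_0$. By \eqref{eq:temp}, $\int v_1^2/h_0\le C\int h_0^{1-2\eta}<\infty$. The alternatives are therefore locally asymptotically normal with score $tv_1/h_0$, and they are contiguous to the null. Hence \eqref{eq:approx} and Lemma \ref{lem:null} continue to hold under them.

By Le Cam's third lemma, the limit of $Z_n(v)$ acquires the mean
\begin{align*}
t\,\mathrm{Cov}_{h_0}(vh_0^{-q},v_1/h_0)=t\langle v,v_1\rangle.
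\end{align*}
For $v=s_\mu$, this equals $t\int B(\mu,\mu')\,dG_1(\mu')$. Step 3 above now gives the stated limit.

Let $s=\int s_\mu\,dG_1(\mu)$, the component of $v_1$ orthogonal to $\cL$. Take $\psi=1-\Pi$ in the proof of Lemma \ref{lem:cert}. The functional $v\mapsto\int\tilde\psi v$ vanishes on $\cL$, because $\psi$ equals one and has zero gradient at each $\theta_j$. At $v_1$, it equals $-\int\Pi\,dG_1$, which is negative unless $G_1$ is concentrated on the $\theta_j$. Hence $s\ne0$. Since $s$ lies in the closed cone generated by the $s_\mu$,
\begin{align*}
W_q(t)\ge\big(Z_\infty(s)+t\|s\|^2\big)_+^2\big/\|s\|^2\to\infty\quad\text{as }t\to\infty.
\end{align*}
\qed

\subsection{Proof of Theorem \ref{th:out}}

Put $\beta^*=a/(1+a)=(1-q)/(2-q)$, and note that $\beta^*<1/2$.

(a) On cubes with $p_Q\ge\delta^{2/(1+a)}$, inequality \eqref{eq:sob} gives
\begin{align*}
\sup_Q|g|\le C\delta p_Q^{-(q+\eta)/2}\le C\delta^{2\beta^*-\eta}.
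\end{align*}
On the other cubes, \eqref{eq:loc} gives the same bound. Replacing $m$ observations therefore changes $\Lambda_n(h)$ by at most
\begin{align*}
2m\|g\|_\infty\le Cn^{\beta-\beta^*+\eta/2}z^{2\beta^*-\eta}=o(1)(1+z),
\end{align*}
uniformly in $h$ and in the replacement. Both $\M$ and $\M_k$ contain $h_0$. By \eqref{eq:basic}, both suprema may thus be restricted to $z=O_p(1)$, before and after the replacement. Each of them consequently changes by $o_p(1)$.

(b) Let $\tau=c_0m/n$ and $h=(1-\tau)h_0+\tau f_{y_n}$. Both $h_0(y)$ and $\int f_yh_0^a$ tend to zero as $|y|\to\infty$. Choose $y_n$ so that $h_0(y_n)^a$ and $\int f_{y_n}h_0^a$ are $o(\tau^a)$. On the modified sample, the argument for \eqref{eq:gain} gives, for small enough $c_0$,
\begin{align*}
\ell_n(h)-\ell_n((1-\tau)h_0)\ge cm\tau^a-Cn\tau^{1+a}\ge c'm^{1+a}n^{-a}.
\end{align*}
The right side tends to infinity because $\beta>\beta^*$. By \eqref{eq:shrink} and $m=o(\sqrt n)$, the modified sample has $\Lambda_n((1-\tau)h_0)\ge-O_p(1)-Cm\tau=-O_p(1)$. By Lemma \ref{lem:null}, it also has $\sup_{\M_k}\Lambda_n=O_p(1)$. Hence $D_q\to\infty$ in probability. \qed

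\section*{REFERENCES}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aza\"is, J.-M., Gassiat, \'E., and Mercadier, C. (2006). Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. {\it Bernoulli}, 12:775--799.

Aza\"is, J.-M., Gassiat, \'E., and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. {\it ESAIM: Probability and Statistics}, 13:301--327.

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, 85:549--559.

Bickel, P. J. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In {\it Statistics and Probability: A Raghu Raj Bahadur Festschrift}, 83--96.

Charnigo, R. and Sun, J. (2004). Testing homogeneity in a mixture distribution via the $L^2$ distance between competing models. {\it Journal of the American Statistical Association}, 99:488--498.

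Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: the EM approach. {\it Annals of Statistics}, 37:2523--2542.

de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. {\it Journal of Mathematical Analysis and Applications}, 395:336--354.

Ferrari, D. and Yang, Y. (2010). Maximum L$q$-likelihood estimation. {\it Annals of Statistics}, 38:753--783.

Fujisawa, H. and Eguchi, S. (2006). Robust estimation in the normal mixture model. {\it Journal of Statistical Planning and Inference}, 136:3989--4011.

Gu, J., Koenker, R., and Volgushev, S. (2018). Testing for homogeneity in mixture models. {\it Econometric Theory}, 34:850--895.

Hall, P. and Stewart, M. (2005). Theoretical analysis of power in a two-component normal mixture model. {\it Journal of Statistical Planning and Inference}, 134:158--179.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In {\it Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, 2:807--810.

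Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. {\it Journal of the American Statistical Association}, 89:897--904.

Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. {\it Bernoulli}, 25:3400--3420.

Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. {\it Biometrika}, 102:559--572.

Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. {\it Journal of Statistical Planning and Inference}, 123:61--81.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Annals of Probability}, 22:1679--1706.

Qin, Y. and Priebe, C. E. (2013). Maximum L$q$-likelihood estimation via the expectation-maximization algorithm: a robust estimation of mixture models. {\it Journal of the American Statistical Association}, 108:914--928.

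Qin, Y. and Priebe, C. E. (2017). Robust hypothesis testing via L$q$-likelihood. {\it Statistica Sinica}, 27:1793--1813. arXiv:1310.7278.

van der Vaart, A. W. (1996). New Donsker classes. {\it Annals of Probability}, 24:2128--2140.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
}

\end{document}
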